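\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[margin=0.80in]{geometry}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\begin{center}
{\bf\large Estimating the Power of Moments in the Lightest Directions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $X$ take values in $\RR^d$ or in a separable Banach space, and let $\|x\|_L$ be the distance from $x$ to a subspace $L$. The power of moments that can be reached by discarding $k-1$ directions, and its natural estimator from a sample $X_1,\dots,X_n$, are
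\[
\theta_k=\sup_{\dim L<k}\sup\{r\ge 0:~\EE\|X\|_L^r<\infty\},\qquad
\hat\theta_{n,k}=\sup_{\dim L<k}\frac{\log n}{\log\max_{1\le i\le n}\|X_i\|_L}.
\]
The cluster set of $\hat\theta_{n,k}$ is almost surely a nonrandom interval $[\alpha_k,\beta_k]$. Chang, Li, Qi and Rosalsky showed that $\alpha_1=\theta_1$. For $k\ge2$ this identity fails, and the estimator can even converge to a wrong value. Assuming only $\theta_1>0$, we prove that
\[
\alpha_1\prod_{j=2}^{k}\max\left\{1,\frac{\alpha_j}{\beta_{j-1}}\right\}\le\theta_k\le\alpha_k,
\]
and we show that every value between the two bounds occurs. Consequently, if the first $k$ estimators converge at all, then they converge almost surely to $\theta_1,\dots,\theta_k$. We also estimate the optimal subspace and, as an application, obtain a strong law for the eigenvalues of the sample second moment operator without regular variation.
\end{abstract}

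\section{Motivation}

The {\it power of moments} of a real random variable $Y$ is the supremum $\theta$ of those $r\ge0$ for which $\EE|Y|^r<\infty$. Chang, Li, Qi and Rosalsky (2017) estimate it from independent copies $Y_1,\dots,Y_n$ by
\[
\hat\theta_n=\frac{\log n}{\log\max_{1\le i\le n}|Y_i|},\qquad\mbox{where}~~\log x=\ln(e\vee x).
\]
They prove that $\liminf_{n}\hat\theta_n=\theta$ almost surely (a.s.) for every distribution. So this estimator may fail to converge, but it never converges to a wrong value.

For a random vector $X$, the power of moments of $\langle u,X\rangle$ depends on $u$. All coordinates may have infinite variance while some combination of them, in which a common heavy-tailed factor cancels, has finite variance. The obvious way to look for such a combination is to maximize $\hat\theta_n$ over unit vectors $u$. This leads to the question of the present paper: What does the maximized estimator say about the largest power of moments?

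We study the question for a random variable $X$ with law $\mu$ in a real separable Banach space $B$. Let $X_1,X_2,\dots$ be independent copies of $X$. Let $\LL_k$ be the set of linear subspaces of $B$ of dimension at most $k-1$, and write
\[
\|x\|_L=\inf_{y\in L}\|x-y\|,\qquad \theta(L)=\sup\{r\ge0:~\EE\|X\|_L^r<\infty\},\qquad M_n(L)=\max_{1\le i\le n}\|X_i\|_L.
\]
The parameters and their estimators are
\[
\theta_k=\sup_{L\in\LL_k}\theta(L)\quad\mbox{and}\quad
\hat\theta_{n,k}=\frac{\log n}{\log W_{n,k}},\quad\mbox{where}~~W_{n,k}=\inf_{L\in\LL_k}M_n(L).
\]
Thus $W_{n,k}$ is a Kolmogorov width of the sample, and $\theta_1$ is the power of moments of $\|X\|$. In Euclidean $\RR^d$, $\theta_d$ is the largest power of moments of a nontrivial linear combination of the coordinates, and $\hat\theta_{n,d}$ is the maximized estimator described above. The difficulty is that the best subspace for the sample may change with $n$, whereas $\theta_k$ requires one subspace that works at all scales. We proceed in four steps.

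{\bf Step 1}.~~In Theorem 2.1 we find the cluster set $[\alpha_k,\beta_k]$ of $\hat\theta_{n,k}$.

{\bf Step 2}.~~In Theorems 2.2 and 2.3, our principal results, we determine exactly which values of $\theta_k$ are compatible with given cluster sets. The possible error of the $k$th estimator is governed by the oscillation of the preceding ones.

{\bf Step 3}.~~In Theorem 2.4 we deduce necessary and sufficient conditions for the first $k$ estimators to be consistent. One such condition is simply that they converge.

{\bf Step 4}.~~In Theorem 2.5 we show that no other function of the convex hull of the sample restores the univariate lower limit identity. We also show that no estimator of $\theta_2$ is consistent for all laws whose projections satisfy the univariate consistency condition.

The closest statistical work known to us is that of Meerschaert and Scheffler (1999). They estimate directional tail indices up to $2$ from the eigenvalues of the sample covariance matrix, under a domain of attraction hypothesis with operator norming; see also Meerschaert and Scheffler (2001). Our bounds require only that some positive moment of $\|X\|$ be finite.

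The deterministic part of our argument is related to the theory of Lyapunov exponents. For tempered sequences of matrices, convergence of the growth rates of the singular values of the products forces these rates to be the Lyapunov exponents. This is the basis of the proof of the Oseledets theorem by Raghunathan (1979), and Theorem 2.4 is an analogue of it. For the nonconvergent case we refer to Barabanov (2005) and to Barreira and Valls (2017), who bound the Lyapunov exponents of a tempered sequence by the lower and upper growth rates of its singular values. Temperedness is not available here, since one observation can multiply a width by a power of $n$. We use instead the fact that the samples are nested.

Section 2 contains the statements and Section 3 the proofs. Section 4 treats the estimation of the optimal subspace. Section 5 gives an application to eigenvalues, followed by three examples.

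\section{Statement of the main results}

We use the conventions $1/0=\infty$, $1/\infty=0$ and $\ln 0=-\infty$. For $k\ge1$ put
\begin{equation}\label{ab}
G_k(x)=\inf_{L\in\LL_k}\PP(\|X\|_L>x),\qquad
\alpha_k=\liminf_{x\to\infty}\frac{-\ln G_k(x)}{\ln x},\qquad
\beta_k=\limsup_{x\to\infty}\frac{-\ln G_k(x)}{\ln x}.
\end{equation}
The numbers $\alpha_1$ and $\beta_1$ are the parameters $\rho_1$ and $\rho_2$ of Chang et al.\ (2017) for the variable $\|X\|$. Markov's inequality and integration of the tail give
\begin{equation}\label{tail}
\theta(L)=\liminf_{x\to\infty}\frac{-\ln\PP(\|X\|_L>x)}{\ln x}.
\end{equation}
Hence $\theta_k$ and $\alpha_k$ differ only in the order of a supremum and a lower limit, and
\begin{equation}\label{easy}
\theta_1=\alpha_1,\qquad \theta_k\le\alpha_k\le\beta_k,\quad k\ge1.
\end{equation}
Each of $\theta_k$, $\alpha_k$, $\beta_k$ is nondecreasing in $k$. For $k=1$, the assertions about the endpoints in the first theorem are Theorems 2.1 and 2.2 of Chang et al.\ (2017).

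\begin{theorem}\label{T1}
Let $k\ge1$. With probability one, the set of cluster points of $\{\hat\theta_{n,k};~n\ge1\}$ in $[0,\infty]$ is $[\alpha_k,\beta_k]$. Each endpoint is the a.s.\ limit of $\hat\theta_{n,k}$ along a nonrandom subsequence.
\end{theorem}

Define $\tau_1=\alpha_1$ and, for $k\ge2$,
\[
\tau_k=\left\{\begin{array}{ll}
\tau_{k-1}\,\alpha_k/\beta_{k-1}&\mbox{if}~\beta_{k-1}<\alpha_k,\\[2pt]
\tau_{k-1}&\mbox{if}~\beta_{k-1}\ge\alpha_k.
\end{array}\right.
\]
When $\alpha_1>0$, this gives a meaning to the product in the abstract even if some of the parameters are infinite.

\begin{theorem}\label{T2}
If $\theta_1>0$, then
\begin{equation}\label{main}
\tau_k\le\theta_k\le\alpha_k~~\forall~k\ge1.
\end{equation}
\end{theorem}

\begin{remark}\label{R1}
Let $C_k=\bigcup_{j<k}[\alpha_j,\beta_j]$ be the set of all cluster points of the first $k-1$ estimators. A point $u\in[\alpha_{j-1},\alpha_j)$, $2\le j\le k$, lies outside $C_k$ exactly when $u>\beta_{j-1}$. So for $\alpha_k<\infty$, (\ref{main}) can be written as
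\[
0\le\ln\frac{\alpha_k}{\theta_k}\le\int_{C_k\cap(0,\alpha_k)}\frac{du}{u}.
\]
On a logarithmic scale, the lower limit of the $k$th estimator exceeds $\theta_k$ by at most the total length that the preceding estimators sweep out below it.
\end{remark}

The bounds cannot be improved for any finite positive values of the parameters.

\begin{theorem}\label{T3}
Let $\alpha_1\le\dots\le\alpha_d$ and $\beta_1\le\dots\le\beta_d$ be numbers with $0<\alpha_k\le\beta_k<\infty$ for all $k$, and let $0\le\gamma\le1$. There is a random vector in $\RR^d$ whose parameters (\ref{ab}) are these numbers and for which
\[
\theta_k=\tau_k^{\gamma}\alpha_k^{1-\gamma},\quad 1\le k\le d.
\]
In particular, for each $k$ the set of possible values of $\theta_k$ is exactly $[\tau_k,\alpha_k]$, and one distribution attains all the lower bounds at once.
\end{theorem}

\begin{remark}\label{R2}
Take $d=2$, $\gamma=1$, $\alpha_1=1$ and $\beta_1=\alpha_2=\beta_2=3$. Then $\hat\theta_{n,2}\to3$ a.s., which suggests that some linear combination has finite variance. In fact $\theta_2=1$. We note also that Theorem \ref{T3} gives the range of each $\theta_k$; we do not determine the joint range of $(\theta_2,\dots,\theta_d)$ when $d\ge3$.
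\end{remark}

A wrong limit of this kind is possible only if an earlier estimator diverges.

\begin{theorem}\label{T4}
Let $\theta_1>0$ and $k\ge1$. Each of the following conditions implies the other three:
\begin{equation}\label{c1}
\lim_{n\to\infty}\hat\theta_{n,j}=\theta_j~~\mbox{a.s.}~~\forall~j\le k,
\end{equation}
\begin{equation}\label{c2}
\hat\theta_{n,j}~\mbox{converges in distribution in}~[0,\infty]~~\forall~j\le k,
\end{equation}
\begin{equation}\label{c3}
\alpha_j=\beta_j~~\forall~j\le k,
\end{equation}
\begin{equation}\label{c4}
\lim_{x\to\infty}x^rG_j(x)=\infty~~\mbox{whenever}~j\le k~\mbox{and}~\theta_j<r<\infty.
\end{equation}
Under these conditions we also have $\liminf_{n\to\infty}\hat\theta_{n,k+1}=\theta_{k+1}$ a.s.
\end{theorem}

The estimator $\hat\theta_{n,k}$ depends only on $n$ and on the convex hull $H_n$ of the sample. One might hope to avoid Remark \ref{R2} by using another function of $H_n$. One might also hope to replace (\ref{c4}), which is uniform over subspaces, by a condition on each projection separately. Neither is possible.

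\begin{theorem}\label{T5}
Let $B=\RR^2$.

{\bf (i)}~~There are no functions $T_n$ such that $\liminf_{n\to\infty}T_n(H_n)=\theta_2$ a.s.\ for every law with $\theta_1>0$.

{\bf (ii)}~~Let $\mathcal{C}$ be the class of laws for which $-\ln\PP(|\langle u,X\rangle|>x)/\ln x$ has a finite positive limit as $x\to\infty$ for every $u\ne0$. There are no estimators $T_n=T_n(X_1,\dots,X_n)$ that converge in probability to $\theta_2$ for every law in $\mathcal{C}$.
\end{theorem}

\section{Proofs of the main results}

For a finite nonempty set $K\subset B$, let $w_j(K)=\inf_{L\in\LL_j}\max_{x\in K}\|x\|_L$. We approximate these widths by Gaussian elimination with complete pivoting. Let $R_0$ be the identity on $B$. Given $R_{j-1}$, choose $v_j\in K$ to maximize $\|R_{j-1}v\|$ over $v\in K$, and put
\[
f_j=R_{j-1}v_j,\qquad\sigma_j=\|f_j\|,\qquad E_j=\mbox{span}\{v_1,\dots,v_j\},\qquad E_0=\{0\}.
\]
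If $\sigma_j>0$, take $\phi_j\in B^*$ with $\|\phi_j\|=1$ and $\phi_j(f_j)=\sigma_j$, and let $c_j(x)=\phi_j(R_{j-1}x)/\sigma_j$. If $\sigma_j=0$, let $c_j=0$. In both cases set
\[
R_jx=R_{j-1}x-c_j(x)f_j,\quad x\in B.
\]
Comparisons such as (iv) below are familiar for greedy algorithms; see Buffa et al.\ (2012). We include a proof of the form we need.

\begin{lemma}\label{L1}
For every $j\ge1$:

{\bf (i)}~~$x=\sum_{i\le j}c_i(x)f_i+R_jx$ for all $x\in B$, and $R_j$ vanishes on $E_j$. If $\sigma_j>0$, then $f_1,\dots,f_j$ is a basis of $E_j$.

{\bf (ii)}~~$|c_j(x)|\le1$ for $x\in K$, and $\sigma_j|c_j(x)|\le2^{j-1}\|x\|$ for $x\in B$.

{\bf (iii)}~~$f_j=\sum_{i\le j}s_iv_i$ for some real numbers $s_i$ with $\sum_{i\le j}|s_i|\le2^{j-1}$.

{\bf (iv)}~~$w_j(K)\le\sigma_j\le4^jw_j(K)$.
\end{lemma}

{\it Proof}~~We have $\sigma_j|c_j(x)|\le\|R_{j-1}x\|$, and hence $\|R_jx\|\le2\|R_{j-1}x\|$. This gives (ii), and also $\sigma_{j+1}\le2\sigma_j$. Since $R_jv_j=0$, it shows further that $R_j$ vanishes on $E_j$. The expansion in (i) follows from the definition. It yields $f_j=v_j-\sum_{i<j}c_i(v_j)f_i$, and (iii) follows by induction. If $\sigma_j>0$, then $\sigma_i>0$ and so $v_i\notin E_{i-1}$ for all $i\le j$. Thus $\dim E_j=j$, and $f_1,\dots,f_j$, which span $E_j$, form a basis.

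For $x\in K$ we have $\|x\|_{E_{j-1}}\le\|R_{j-1}x\|\le\sigma_j$, which proves the first inequality in (iv). For the second we may assume $\sigma_j>0$. Let $L\in\LL_j$ and $\delta=\max_{x\in K}\|x\|_L$. Let $J:E_j\to L$ be a linear map with $\|v_i-Jv_i\|\le\delta$ for $i\le j$. As $\dim L<j$, there is a unit vector $z\in E_j$ with $Jz=0$. By (i)--(iii),
\[
1=\|z-Jz\|\le\sum_{i\le j}|c_i(z)|\,\|f_i-Jf_i\|\le\sum_{i\le j}\frac{4^{i-1}\delta}{\sigma_i}
\le\frac{\delta}{\sigma_j}\sum_{i\le j}4^{i-1}2^{j-i}\le\frac{4^j\delta}{\sigma_j}.
\]
Taking the infimum over $L$ finishes the proof. ~$\Box$

\vskip 0.3cm

The next lemma uses the sample compression argument of learning theory; see Floyd and Warmuth (1995).

\begin{lemma}\label{L2}
Let $n\ge k$ and $x>0$. Then
\begin{equation}\label{up}
\PP(W_{n,k}>x)\le nG_k(x)
\end{equation}
and
\begin{equation}\label{low}
\PP\left(W_{n,k}\le4^{-k}x\right)\le n^{k-1}e^{-(n-k+1)G_k(x)}.
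\end{equation}
Moreover, for each $p\in[0,1]$ there is an event $A$ with $\PP(A)\le n^{k-1}e^{-(n-k+1)p}$ such that, on $\{W_{n,k}\le4^{-k}x\}\setminus A$,
\begin{equation}\label{unif}
\mu\left\{y:~\|y\|_L>2^kM_n(L)+x\right\}<p~~\forall~L\in\LL_k.
\end{equation}
\end{lemma}

{\it Proof}~~For each $L\in\LL_k$ we have $\PP(W_{n,k}>x)\le\PP(M_n(L)>x)\le n\PP(\|X\|_L>x)$, and (\ref{up}) follows. For $I\subset\{1,\dots,n\}$ with $k-1$ elements, let
\[
S_I=\Big\{\sum_{i\in I}s_iX_i+z:~\sum_{i\in I}|s_i|\le2^k,~\|z\|\le x\Big\}.
\]
The relation $y\in S_I$ is closed in $(y,(X_i)_{i\in I})$, so Fubini's theorem applies to it. Let $A$ be the event that, for some $I$, we have $\mu(S_I)\le1-p$ and $X_i\in S_I$ for all $i\le n$ outside $I$. Conditioning on $(X_i)_{i\in I}$ for each $I$ gives $\PP(A)\le n^{k-1}(1-p)^{n-k+1}$.

Suppose that $W_{n,k}\le4^{-k}x$, and apply Lemma \ref{L1} to the sample. Then $\sigma_k\le x$. Choose $I$ so that $v_1,\dots,v_{k-1}$ are among the $X_i$, $i\in I$. By parts (i)--(iii) of that lemma, $S_I$ contains the whole sample. Outside $A$ we must therefore have $\mu(B\setminus S_I)<p$. Every $y\in S_I$ satisfies $\|y\|_L\le2^kM_n(L)+x$ for all $L$, which proves (\ref{unif}). Every $y\in S_I$ is also within $x$ of $\mbox{span}\{X_i:i\in I\}$, so $G_k(x)<p$. This is impossible for $p=G_k(x)$. For that choice of $p$ we thus have $\{W_{n,k}\le4^{-k}x\}\subset A$, which gives (\ref{low}). ~$\Box$

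\vskip 0.3cm

{\it Proof of Theorem \ref{T1}}~~With Lemma \ref{L2} in hand, we can follow the univariate argument of Chang et al.\ (2017). For $0<r<\infty$ and all large $n$,
\[
\{\hat\theta_{n,k}\ge r\}=\{W_{n,k}\le n^{1/r}\}.
\]
Let $0<r<s<\alpha_k$. Then $G_k(x)\le x^{-s}$ for large $x$, so $\sum_m\PP(W_{2^{m+1},k}>2^{m/r})<\infty$ by (\ref{up}). Since $W_{n,k}$ is nondecreasing in $n$, the Borel--Cantelli lemma shows that a.s.\ $W_{n,k}\le n^{1/r}$ eventually. Next let $\beta_k<s<r<\infty$. Then $G_k(x)\ge x^{-s}$ for large $x$, so (\ref{low}) gives, for large $n$,
\[
\PP(\hat\theta_{n,k}\ge r)\le n^{k-1}\exp\left(-4^{-ks}(n-k+1)n^{-s/r}\right),
\]
which is summable. We conclude that
\begin{equation}\label{inside}
\alpha_k\le\liminf_{n\to\infty}\hat\theta_{n,k}\le\limsup_{n\to\infty}\hat\theta_{n,k}\le\beta_k~~\mbox{a.s.}
\end{equation}

If $\alpha_k<s<r<\infty$, there are arbitrarily large $x$ with $G_k(x)\ge x^{-s}$. Taking $n=\lfloor(4^{-k}x)^r\rfloor$ in (\ref{low}), we find that $\liminf_n\PP(\hat\theta_{n,k}\ge r)=0$. So if $\alpha_k<\infty$, there are integers $l_1<l_2<\cdots$ with $\PP(\hat\theta_{l_m,k}\ge\alpha_k+1/m)\le2^{-m}$. By the Borel--Cantelli lemma and (\ref{inside}), $\hat\theta_{l_m,k}\to\alpha_k$ a.s.

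If $0<r<s<\beta_k$, there are arbitrarily large $x$ with $G_k(x)\le x^{-s}$. Taking $n=\lceil x^r\rceil$ in (\ref{up}), we find that $\liminf_n\PP(\hat\theta_{n,k}<r)=0$. For $\beta_k>0$, letting $r$ increase to $\beta_k$ produces in the same way a subsequence with a.s.\ limit $\beta_k$. The cases $\alpha_k=\infty$ and $\beta_k=0$ are settled by (\ref{inside}).

Finally, $\hat\theta_{n+1,k}/\hat\theta_{n,k}\le\log(n+1)/\log n\to1$. The sequence crosses each level in $(\alpha_k,\beta_k)$ upwards infinitely often, so each such level is a cluster point. ~$\Box$

\vskip 0.3cm

The following deterministic lemma is the main tool. It produces one subspace that serves for a whole increasing sequence of sets. We measure growth on the scale $m^2$ because consecutive scales then have ratio tending to one, while a constant factor lost at each step is negligible.

\begin{lemma}\label{L3}
Let $k\ge2$ and let $K_1\subset K_2\subset\cdots$ be finite nonempty subsets of $B$. Suppose that $0<b<a_j<b_j<\infty$ for $j<k$ and that
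\begin{equation}\label{hyp}
a_j<\liminf_{m\to\infty}\frac{\ln w_j(K_m)}{m^2}\le\limsup_{m\to\infty}\frac{\ln w_j(K_m)}{m^2}<b_j~~\forall~j<k,\qquad
\limsup_{m\to\infty}\frac{\ln w_k(K_m)}{m^2}<b.
\end{equation}
Put $U=\bigcup_{j<k}[a_j,b_j]$ and $\Lambda=b\exp\left(\int_Udu/u\right)$. Then there is $L\in\LL_k$ such that
\[
\limsup_{m\to\infty}\frac{1}{m^2}\ln\max_{x\in K_m}\|x\|_L\le\Lambda.
\]
\end{lemma}

{\it Proof}~~Apply the elimination procedure to $K_m$, and mark the resulting objects with a superscript $(m)$. In this proof $i$ and $j$ range over $1,\dots,k-1$. Write
\[
F_m=E_{k-1}^{(m)},\qquad P_mx=\sum_jc_j^{(m)}(x)f_j^{(m)},\qquad z_j(m)=\ln\sigma_j^{(m)}.
\]
By (\ref{hyp}) and Lemma \ref{L1} (iv), there is $m_0$ such that for all $m\ge m_0$,
\begin{equation}\label{range}
\max_{x\in K_m}\|x-P_mx\|=\sigma_k^{(m)}\le e^{bm^2}\quad\mbox{and}\quad
\frac{z_j(m)}{m^2},~\frac{z_j(m)}{(m+1)^2}\in[a_j,b_j].
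\end{equation}
From now on $m\ge m_0$. Since $K_m\subset K_{m+1}$, parts (ii) and (iii) of Lemma \ref{L1} give
\begin{equation}\label{coef}
\left|c_j^{(m+1)}\big(f_i^{(m)}\big)\right|\le\min\left\{2^{i-1},~2^{j-1}\frac{\sigma_i^{(m)}}{\sigma_j^{(m+1)}}\right\}
\le2^k\exp\left(-\big(z_j(m+1)-z_i(m)\big)^+\right)
\end{equation}
and
\begin{equation}\label{res}
\left\|f_i^{(m)}-P_{m+1}f_i^{(m)}\right\|\le2^{i-1}\sigma_k^{(m+1)}\le2^ke^{b(m+1)^2}.
\end{equation}

We now construct norms on the spaces $F_m$ in which the maps $P_{m+1}:F_m\to F_{m+1}$ are uniformly bounded. Let $a=\min U$, so that $a>b$, and define
\[
\psi(u)=b\exp\left(\int_{U\cap(0,u]}\frac{dv}{v}\right),\quad u>0.
\]
The function $\psi$ is continuous and $b\le\psi\le\Lambda$. It is locally constant outside $U$, and on each $[a_j,b_j]$ the ratio $\psi(u)/u$ is a constant not exceeding $b/a$. Hence $\psi$ is nondecreasing and Lipschitz with constant $b/a$. Put
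\[
\Phi_j(m)=m^2\psi\left(\frac{z_j(m)}{m^2}\right)=(m+1)^2\psi\left(\frac{z_j(m)}{(m+1)^2}\right).
\]
The two expressions agree because of (\ref{range}) and the constancy of $\psi(u)/u$ on $[a_j,b_j]$. Using the first expression for $\Phi_j(m+1)$ and the second for $\Phi_i(m)$, we obtain
\begin{equation}\label{pot}
\Phi_j(m+1)-\Phi_i(m)\le\frac ba\big(z_j(m+1)-z_i(m)\big)^+,\qquad bm^2\le\Phi_j(m)\le\Lambda m^2.
\end{equation}
Fix $1<\kappa\le a/b$, let $D=k2^k$, and define a norm on $F_m$ by
\[
N_m\Big(\sum_js_jf_j^{(m)}\Big)=\max_j|s_j|e^{\kappa\Phi_j(m)}.
\]
By (\ref{coef}) and (\ref{pot}), $|c_j^{(m+1)}(f_i^{(m)})|e^{\kappa\Phi_j(m+1)}\le2^ke^{\kappa\Phi_i(m)}$. From this, (\ref{res}) and the bound $\Phi_i(m)\ge bm^2$, we get for all $y\in F_m$
\begin{equation}\label{step}
N_{m+1}(P_{m+1}y)\le DN_m(y)\quad\mbox{and}\quad\|y-P_{m+1}y\|\le De^{b(m+1)^2-\kappa bm^2}N_m(y).
\end{equation}

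Let
\[
L=\left\{y\in B:~\lim_{l\to\infty}\|y\|_{F_l}=0\right\}.
\]
This is a linear subspace, and it does not depend on $\kappa$. If it contained $k$ linearly independent vectors, then so would $F_l$ for large $l$, because linear independence is preserved by small perturbations. Hence $L\in\LL_k$.

Take $x\in K_m$, and define $y_m=P_mx$ and $y_{l+1}=P_{l+1}y_l$ for $l\ge m$. By Lemma \ref{L1} (ii) and (\ref{pot}), $N_m(y_m)\le e^{\kappa\Lambda m^2}$. Iterating (\ref{step}), we obtain
\[
\sum_{l\ge m}\|y_{l+1}-y_l\|\le C(\kappa)e^{\kappa\Lambda m^2},\quad\mbox{where}~~C(\kappa)=\sum_{l\ge1}D^{l+1}e^{b(l+1)^2-\kappa bl^2}<\infty.
\]
So $y_l$ converges in $B$. Since $y_l\in F_l$, its limit belongs to $L$. Therefore
\[
\|x\|_L\le e^{bm^2}+C(\kappa)e^{\kappa\Lambda m^2}~~\forall~x\in K_m.
\]
The lemma follows on letting $m\to\infty$ and then $\kappa\searrow1$. ~$\Box$

\vskip 0.3cm

{\it Proof of Theorem \ref{T2}}~~By (\ref{easy}) we need only prove that $\theta_k\ge\tau_k$, and this holds for $k=1$. Let $k\ge2$ and assume that $\theta_{k-1}\ge\tau_{k-1}$.

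{\bf Case I: $\beta_{k-1}\ge\alpha_k$.}~~Here $\theta_k\ge\theta_{k-1}\ge\tau_{k-1}=\tau_k$.

{\bf Case II: $\beta_{k-1}<\alpha_k$.}~~Here $0<\alpha_j\le\beta_j<\infty$ for $j<k$. Put
\[
a_j=\frac1{\beta_j}-\delta,\qquad b_j=\frac1{\alpha_j}+\delta,\qquad b=\frac1{\alpha_k}+\delta,
\]
with $\delta>0$ so small that $b<a_{k-1}$. Let $n_m=\lceil e^{m^2}\rceil$ and $K_m=\{X_1,\dots,X_{n_m}\}$. By Theorem \ref{T1}, (\ref{hyp}) holds a.s. For large $m$, let $A_m$ be the event of Lemma \ref{L2} with $n=n_m$, $x=e^{bm^2}$ and $p=m^3e^{-m^2}$. Then $\PP(A_m)\le n_m^{k-1}e^{k-m^3}$, which is summable.

Fix one outcome for which (\ref{hyp}) holds and only finitely many $A_m$ occur. Let $L$ be the subspace that Lemma \ref{L3} provides for this outcome, and let $\Lambda'>\Lambda$. For all large $m$ we have $W_{n_m,k}\le4^{-k}e^{bm^2}$ and $2^kM_{n_m}(L)+e^{bm^2}\le e^{\Lambda'm^2}$. Since (\ref{unif}) holds for all subspaces at once, it applies to $L$, and so
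\[
\mu\left\{y:~\|y\|_L>e^{\Lambda'm^2}\right\}\le m^3e^{-m^2}~~\mbox{for all large}~m.
\]
This statement involves only $\mu$ and the fixed subspace $L$. As $(m+1)^2/m^2\to1$, it implies by (\ref{tail}) that $\theta(L)\ge1/\Lambda'$. Hence $\theta_k\ge1/\Lambda$.

It remains to let $\delta\searrow0$. The set $C_k$ of Remark \ref{R1} is obtained from $[\alpha_1,\beta_{k-1}]$ by removing the disjoint, possibly empty, intervals $(\beta_{j-1},\alpha_j)$, $2\le j\le k-1$. The measure $du/u$ is invariant under $u\mapsto1/u$. Therefore
\[
\lim_{\delta\searrow0}\Lambda=\frac1{\alpha_k}\exp\left(\int_{C_k}\frac{du}u\right)=\frac1{\alpha_k}\cdot\frac{\beta_{k-1}}{\tau_{k-1}}=\frac1{\tau_k},
\]
also when $\alpha_k=\infty$. Thus $\theta_k\ge\tau_k$. ~$\Box$

\vskip 0.3cm

In what follows $\RR^d$ has the Euclidean norm and the standard basis $\ee_1,\dots,\ee_d$. We write $V_j=\mbox{span}\{\ee_i:i<j\}$, so that $V_j\in\LL_j$. A count of dimensions shows that, for $j\le d$,
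\begin{equation}\label{perp}
\mbox{every $L\in\LL_j$ is orthogonal to some unit vector $u\in V_{j+1}$.}
\end{equation}
For this $u$ we have $\|x\|_L\ge|\langle u,x\rangle|$ for all $x$, and $|u_i|\ge d^{-1/2}$ for some $i\le j$.

\vskip 0.3cm

{\it Proof of Theorem \ref{T3}}~~Put $a_j=1/\beta_j$, $b_j=1/\alpha_j$ and $\lambda_j=\tau_j^{-\gamma}\alpha_j^{\gamma-1}$. For $j\ge2$ we have $\alpha_j/\alpha_{j-1}\ge\tau_j/\tau_{j-1}=\max\{1,\alpha_j/\beta_{j-1}\}$. Hence these three sequences are nonincreasing, and
\begin{equation}\label{lam}
a_j\le b_j\le\lambda_j,\qquad\lambda_1=b_1,\qquad\frac{b_j}{\lambda_j}\ge\frac{a_{j-1}}{\lambda_{j-1}}~~(j\ge2).
\end{equation}
For $m\ge1$, let $D_m$ consist of the {\it ordinary} vectors $e^{a_im}\ee_i$, $1\le i\le d$, together with the following {\it extra} vectors:
\[
\begin{array}{ll}
e^{b_im}\ee_i,~~1\le i\le d,&\mbox{if $m=p!$ with $p\ge1$ odd,}\\[4pt]
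x_m=\sum_{i=1}^dm^{-i}e^{\lambda_im}\ee_i&\mbox{if $m=p!$ with $p\ge2$ even.}
\end{array}
\]
Let $N$ satisfy $\PP(N>m)=e^{-m}$, $m=0,1,\dots$, and take values in the positive integers. Given $N$, let $X$ be uniform on $D_N$. Each point of $D_m$ has probability at least $e^{-m}/(2d)$. With $K_m=D_1\cup\dots\cup D_m$, we claim that
\begin{equation}\label{claim}
\liminf_{m\to\infty}\frac{\ln w_j(K_m)}m=a_j\quad\mbox{and}\quad\limsup_{m\to\infty}\frac{\ln w_j(K_m)}m=b_j,\quad1\le j\le d.
\end{equation}

By (\ref{perp}), $w_j(K_m)\ge d^{-1/2}e^{a_jm}$ for all $m$, and $w_j(K_m)\ge d^{-1/2}e^{b_jm}$ when $m=p!$ with $p$ odd. When $m=p!-1$, all extra vectors in $K_m$ have norm at most $de^{b_1(p-1)!}=e^{o(m)}$, so the subspace $V_j$ gives $w_j(K_m)\le e^{a_jm}$ for large $p$. To prove (\ref{claim}), it now suffices to show that $w_j(K_m)\le de^{b_jm}$ for all large $m$.

Let $T=p!\le m<(p+1)!$. The extra vectors in $K_{T-1}$ have norm $e^{o(m)}$ at most and may be ignored. The subspace $V_j$ then gives the required bound unless $p$ is even and $\lambda_jT>b_jm$. In that case $j\ge2$, because $\lambda_1=b_1$, and we use $L=V_{j-1}+\RR x_T\in\LL_j$. This subspace contains $x_T$ and the ordinary vectors with $i<j-1$. The ordinary vectors in $K_m$ with $i\ge j$ have norm at most $e^{a_jm}$. Since $\|\ee_{j-1}\|_L\le de^{(\lambda_j-\lambda_{j-1})T}$, those with $i=j-1$ are within
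\[
d\exp\left(a_{j-1}m+(\lambda_j-\lambda_{j-1})T\right)
\]
of $L$. This is at most $de^{b_jm}$, because (\ref{lam}) gives
\[
0<\lambda_jT-b_jm=\lambda_j\left(T-\frac{b_j}{\lambda_j}m\right)\le\lambda_{j-1}\left(T-\frac{a_{j-1}}{\lambda_{j-1}}m\right)=\lambda_{j-1}T-a_{j-1}m.
\]
Thus (\ref{claim}) holds.

Let $0<\epsilon<1$. The probability that some point of $K_{\lfloor(1-\epsilon)\ln n\rfloor}$ is missing from $X_1,\dots,X_n$ is at most $2d(\ln n)\exp(-n^\epsilon/(2d))$. Also $\PP(X_n\notin K_{\lceil(1+\epsilon)\ln n\rceil})\le n^{-1-\epsilon}$. By the Borel--Cantelli lemma, a.s.\ for all large $n$,
\begin{equation}\label{sandwich}
K_{\lfloor(1-\epsilon)\ln n\rfloor}\subset\{X_1,\dots,X_n\}\subset K_{\lceil(1+\epsilon)\ln n\rceil}.
\end{equation}
Since $\epsilon$ is arbitrary, (\ref{claim}) shows that $\hat\theta_{n,j}$ has lower limit $1/b_j$ and upper limit $1/a_j$ a.s. By Theorem \ref{T1}, $X$ has the prescribed parameters $\alpha_j$ and $\beta_j$.

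Finally, $\|X\|_{V_j}\le de^{\lambda_jN}$, so $\theta_j\ge1/\lambda_j$. Conversely, let $L\in\LL_j$, take $u$ as in (\ref{perp}), and let $i\le j$ be the first index with $u_i\ne0$. As $T=p!\to\infty$ with $p$ even,
\[
\|x_T\|_L\ge|\langle u,x_T\rangle|\sim|u_i|T^{-i}e^{\lambda_iT}.
\]
Since $\lambda_i\ge\lambda_j$ and $\PP(X=x_T)\ge e^{-T}/(2d)$, we have $\EE\|X\|_L^r=\infty$ for all $r>1/\lambda_j$. Hence $\theta_j=1/\lambda_j$. ~$\Box$

\vskip 0.3cm

{\it Proof of Theorem \ref{T4}}~~Clearly (\ref{c1}) implies (\ref{c2}). Under (\ref{c2}), the two subsequences in Theorem \ref{T1} have the same limit law, and this gives (\ref{c3}). Under (\ref{c3}), induction shows that $\tau_j=\alpha_j$ for all $j\le k+1$. Theorem \ref{T2} then yields $\theta_j=\alpha_j$ for $j\le k+1$, so (\ref{c1}) and the last assertion follow from Theorem \ref{T1}. Condition (\ref{c4}) says that $\beta_j\le\theta_j$ for $j\le k$. By (\ref{easy}) and Theorem \ref{T1}, this is equivalent to (\ref{c1}). ~$\Box$

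\vskip 0.3cm

{\it Proof of Theorem \ref{T5}}~~{\bf (i)}~~Let $N$ be as in the proof of Theorem \ref{T3}, and let $\xi$ be independent of $N$ and uniform on $\{\pm\ee_1,\pm\ee_2\}$. Consider the events
\[
A_1=\{N=p!~\mbox{for an odd}~p\ge1,~\xi=\pm\ee_1\},\qquad A_2=\{N=p!~\mbox{for an even}~p\ge2,~\xi=\pm\ee_2\}
\]
and $A_3=A_1\cup A_2$. For $l=1,2,3$, let $X^{(l)}=e^{2N}\xi$ on $A_l$ and $X^{(l)}=e^N\xi$ elsewhere. All three laws have $\theta_1=1/2$. The first two have $\theta_2=1$, attained at $L=\RR\ee_l$. The third has $\theta_2=1/2$, since no line contains both axes.

Generate the three samples from the same pairs $(N_i,\xi_i)$, and denote their convex hulls by $H_n^{(l)}$. Put $m=\lfloor\frac12\ln n\rfloor$. As in (\ref{sandwich}), a.s.\ for all large $n$ the four pairs $(m,\pm\ee_1)$, $(m,\pm\ee_2)$ have occurred by time $n$, and $\max_{i\le n}N_i\le2\ln n$. Each hull then contains the square with vertices $\pm e^m\ee_1$, $\pm e^m\ee_2$. The observations with $N_i<m/2$ are interior to this square and do not affect the hulls. For large $n$, the interval $[m/2,2\ln n]$ contains at most one factorial. Hence $H_n^{(3)}$ equals $H_n^{(1)}$ or $H_n^{(2)}$. If $\liminf_nT_n(H_n^{(l)})=1$ a.s.\ for $l=1,2$, it follows that $\liminf_nT_n(H_n^{(3)})\ge1>1/2$ a.s.

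{\bf (ii)}~~Let $Y$ and $Z$ be independent, with $\PP(Y>x)=x^{-1}$ and $\PP(Z>x)=x^{-2}$ for $x\ge1$. Given numbers $y_p$ with $y_1=1$ and $y_{p+1}\ge ey_p$, let $h_\infty=1/p$ on $[y_p,y_{p+1})$. Then $h_\infty(y)\to0$ as $y\to\infty$, and $h_\infty(y)\ge1/(1+\ln y)$. The function $h_p=\max\{h_\infty,1/p\}$ depends only on $y_1,\dots,y_p$. Put
\[
X^{(p)}=\left(Y,~Yh_p(Y)+Z\right),\quad1\le p\le\infty.
\]
For $u\ne0$ we have $\langle u,X^{(p)}\rangle=g(Y)+u_2Z$ with $g(y)=y(u_1+u_2h_p(y))$. If $p<\infty$ and $u_1=-u_2/p$, then $g$ is bounded and $\PP(|\langle u,X^{(p)}\rangle|>x)=x^{-2+o(1)}$. In all other cases $|g(y)|=y^{1+o(1)}$, and this probability is $x^{-1+o(1)}$. So all these laws belong to $\mathcal{C}$, with $\theta_2=2$ for $p<\infty$ and $\theta_2=1$ for $p=\infty$.

Suppose that $T_n$ is consistent on $\mathcal{C}$, and put $n_0=0$. Having chosen $y_1,\dots,y_p$, take $n_p>n_{p-1}$ such that $\PP(T_{n_p}>3/2)\ge3/4$ for a sample from $X^{(p)}$, and set $y_{p+1}=\max\{ey_p,4n_p\}$. We have $X^{(p)}=X^{(\infty)}$ unless $Y\ge y_{p+1}$. The corresponding samples of size $n_p$ therefore coincide with probability at least $3/4$. So for samples from $X^{(\infty)}$ we have $\PP(T_{n_p}>3/2)\ge1/2$ for every $p$, which contradicts consistency. ~$\Box$

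\section{Estimation of the optimal subspace}

The minimization in $W_{n,k}$ need not be carried out. Apply the elimination procedure of Section 3 to $\{X_1,\dots,X_n\}$. By Lemma \ref{L1} (iv), replacing $W_{n,k}$ by $\sigma_k$ changes $1/\hat\theta_{n,k}$ by at most $k\ln4/\log n$, and so it changes none of the limits above. In $\RR^d$ the procedure is Gram--Schmidt orthogonalization with pivoting and takes $O(ndk)$ operations.

The procedure also supplies the subspace $\hat L_{n,k}=E_{k-1}$, which is spanned by $k-1$ observations. It estimates the directions that should be discarded, at a polynomial rate.

\begin{theorem}
Let $k\ge2$, $\theta_1>0$ and $\beta_{k-1}<\theta_k$. There is a unique $L_k\in\LL_k$ with $\theta(L_k)=\theta_k$, and its dimension is $k-1$. With probability one, $\dim\hat L_{n,k}=k-1$ for all large $n$ and
\[
\sup\left\{\|y\|_{L_k}:~y\in\hat L_{n,k},~\|y\|\le1\right\}\le n^{-(1/\beta_{k-1}-1/\theta_k)+o(1)}~~\mbox{as}~n\to\infty.
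\]
\end{theorem}

If $\hat\theta_{n,k-1}$ is consistent, then $\beta_{k-1}=\theta_{k-1}$, and the last hypothesis is just $\theta_{k-1}<\theta_k$.

\vskip 0.2cm

{\it Proof}~~Let $L,L'\in\LL_k$. On the finite-dimensional space $L$, the seminorms $\|\cdot\|_{L'}$ and $\|\cdot\|_{L\cap L'}$ have the same kernel, so they are equivalent. Applying this to a point of $L$ nearest to $x$, we find a constant $C$ such that $\|x\|_{L\cap L'}\le C(\|x\|_L+\|x\|_{L'})$ for all $x\in B$. Hence
\begin{equation}\label{cap}
\theta(L\cap L')=\min\{\theta(L),\theta(L')\}.
\end{equation}
If the supremum $\theta_k$ were not attained, there would be $Q_i\in\LL_k$ with $\theta(Q_i)$ strictly increasing. Each $Q_i'=\bigcap_{l\ge i}Q_l$ equals a finite intersection, so $\theta(Q_i')=\theta(Q_i)$ by (\ref{cap}). The $Q_i'$ would then form an infinite strictly increasing chain in $\LL_k$, which is impossible. Since $\theta_{k-1}\le\beta_{k-1}<\theta_k$, every maximizer has dimension $k-1$. The intersection of two maximizers is a maximizer by (\ref{cap}), so there is only one.

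Theorem \ref{T1}, applied to $X$ and to the real variable $\|X\|_{L_k}$, shows that a.s.
\[
W_{n,k-1}\ge n^{1/\beta_{k-1}+o(1)}\quad\mbox{and}\quad M_n(L_k)\le n^{1/\theta_k+o(1)}.
\]
In particular $\sigma_{k-1}>0$, and hence $\dim\hat L_{n,k}=k-1$, for large $n$. For $y\in\hat L_{n,k}$ with $\|y\|\le1$, Lemma \ref{L1} gives
\[
\|y\|_{L_k}\le\sum_{j<k}|c_j(y)|\,\|f_j\|_{L_k}\le\sum_{j<k}\frac{4^{j-1}M_n(L_k)}{\sigma_j}\le\frac{4^kM_n(L_k)}{W_{n,k-1}},
\]
and the stated rate follows. ~$\Box$

\section{An application of the main results to eigenvalues}

Let $B$ be a Hilbert space, and let $\ell_{n,1}\ge\ell_{n,2}\ge\cdots$ be the eigenvalues of the operator $u\mapsto\sum_{i=1}^n\langle u,X_i\rangle X_i$. In $\RR^d$, the estimators of Meerschaert and Scheffler (1999) are based on the growth rates of these eigenvalues. We show that a strong law holds for them under (\ref{c3}), with no domain of attraction hypothesis.

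\begin{theorem}\label{T6}
Suppose that $\theta_1>0$, that (\ref{c3}) holds, and that $\mu(L)<1$ for every $L\in\LL_k$. Then
\[
\lim_{n\to\infty}\frac{2\log n}{\log\ell_{n,j}}=\min\{\theta_j,2\}~~\mbox{a.s.}~~\forall~j\le k.
\]
\end{theorem}

{\it Proof}~~By the Courant--Fischer formula,
\[
\ell_{n,j}=\inf_{L\in\LL_j}~\sup_{u\perp L,\,\|u\|\le1}~\sum_{i=1}^n\langle u,X_i\rangle^2,\quad\mbox{so}\quad
W_{n,j}^2\le\ell_{n,j}\le\sum_{i=1}^n\|X_i\|_L^2~~\forall~L\in\LL_j.
\]
For $0<r<\min\{\theta_j,2\}$, choose $L\in\LL_j$ with $\EE\|X\|_L^r<\infty$. The strong law of large numbers gives
\[
\ell_{n,j}\le\Big(\sum_{i=1}^n\|X_i\|_L^r\Big)^{2/r}=O\big(n^{2/r}\big)~~\mbox{a.s.}
\]
On the other hand, $\liminf_n\log\ell_{n,j}/\log n\ge2/\theta_j$ a.s.\ by Theorem \ref{T4}.

It remains to show that $\liminf_n\ell_{n,k}/n>0$ a.s. The support of $\mu$ contains $k$ linearly independent vectors. Let $V$ be their span and let $M$ exceed their norms. The quadratic form $u\mapsto\EE\left(\langle u,X\rangle^2I_{\{\|X\|\le M\}}\right)$ is positive definite on $V$. By the strong law there is $c>0$ such that, a.s.\ for all large $n$, $\sum_{i\le n}\langle u,X_i\rangle^2\ge cn\|u\|^2$ for all $u\in V$. Hence $\ell_{n,k}\ge cn$. ~$\Box$

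\vskip 0.3cm

We close with three models in which (\ref{c3}) can be checked.

\begin{example}
Let $X$ take values in $\RR^d$. Let $A_n$ be invertible matrices whose singular values $s_{n,1}\ge\dots\ge s_{n,d}$ satisfy $\ln s_{n,j}/\ln n\to\gamma_j\in(0,\infty)$. Suppose that there are constants $c,C>0$ such that, for all large $n$ and all unit vectors $u$,
\[
n\PP\left(\|A_n^{-1}X\|>1\right)\le C\quad\mbox{and}\quad n\PP\left(|\langle u,A_n^{-1}X\rangle|>c\right)\ge c.
\]
These bounds take the place of the convergence of $n\PP(A_n^{-1}X\in\cdot)$ that operator regular variation requires. The span of the first $j-1$ left singular vectors of $A_n$ gives $G_j(s_{n,j})\le C/n$. Every $L\in\LL_j$ is orthogonal to a unit vector $u$ with $\|A_n^{\top}u\|\ge s_{n,j}$, so $G_j(cs_{n,j})\ge c/n$. Thus $\alpha_j=\beta_j=1/\gamma_j$, and Theorem \ref{T4} gives $\hat\theta_{n,j}\to\theta_j=1/\gamma_j$ a.s.\ for $j\le d$.
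\end{example}

\begin{example}\label{E2}
Let $Z=(Z_1,\dots,Z_d)$ have independent coordinates with
\[
\PP(|Z_j|>x)=x^{-r_j+o(1)},\quad0<r_1\le\dots\le r_d<\infty.
\]
These tails can be far from regularly varying. For instance, $\PP(Z_j=e^{m^2})$ may be proportional to $e^{-r_jm^2}$, $m\ge1$. The subspace $V_j$ gives $G_j(x)\le x^{-r_j+o(1)}$.

For the reverse bound, choose $M$ with $\PP(|Z_i|\le M)\ge1/2$ for all $i$. Given $L\in\LL_j$, take $u$ as in (\ref{perp}) and $i\le j$ with $|u_i|\ge d^{-1/2}$. When the other coordinates are fixed, the inequality $|\langle u,Z\rangle|\le x$ confines $Z_i$ to an interval of length at most $2\sqrt d\,x$. This interval either misses $[-M,M]$ or lies within $M+2\sqrt d\,x$ of the origin. Hence
\[
G_j(x)\ge\min\Big\{\frac12,~\min_{i\le j}\PP\big(|Z_i|>M+2\sqrt d\,x\big)\Big\}=x^{-r_j+o(1)}.
\]
So $\hat\theta_{n,j}\to\theta_j=r_j$ a.s.\ for $j\le d$.
\end{example}

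\begin{example}
Let $X=Z_1g_1+\dots+Z_dg_d+\eta$, where $Z$ is as in Example \ref{E2}, the vectors $g_1,\dots,g_d\in B$ are unknown and linearly independent, and $\|\eta\|$ has finite moments of all orders. For instance, $B=C[0,1]$ and $\eta$ is a Brownian motion. There is a bounded projection onto the span of the $g_j$, so the widths of the sample of $X-\eta$ agree with those of the sample of $Z$ up to constant factors. The noise changes each width by at most $\max_{i\le n}\|\eta_i\|\le n^{o(1)}$ a.s. Hence $\hat\theta_{n,j}\to r_j$ a.s.\ for $j\le d$, and $\hat\theta_{n,j}\to\infty$ a.s.\ for $j>d$. By Theorem \ref{T4}, these limits are the parameters $\theta_j$ of $X$.
\end{example}

\vskip 0.5cm

{\bf References}

\begin{enumerate}

\item Barabanov, E.A.: Singular exponents and regularity criteria for linear differential systems. {\em Differ. Equ.} {\bf 41}, 151-162 (2005)

\item Barreira, L., Valls, C.: Lyapunov regularity via singular values. {\em Trans. Amer. Math. Soc.} {\bf 369}, 8409-8436 (2017)

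\item Buffa, A., Maday, Y., Patera, A.T., Prud'homme, C., Turinici, G.: A priori convergence of the greedy algorithm for the parametrized reduced basis method. {\em ESAIM Math. Model. Numer. Anal.} {\bf 46}, 595-603 (2012)

\item Chang, S., Li, D., Qi, Y., Rosalsky, A.: A simple point estimator of the power of moments. arXiv preprint (2017). Published version: A method for estimating the power of moments. {\em J. Inequal. Appl.} (2018)

\item Floyd, S., Warmuth, M.: Sample compression, learnability, and the Vapnik-Chervonenkis dimension. {\em Machine Learning} {\bf 21}, 269-304 (1995)

\item Meerschaert, M.M., Scheffler, H.-P.: Moment estimator for random vectors with heavy tails. {\em J. Multivariate Anal.} {\bf 71}, 145-159 (1999)

\item Meerschaert, M.M., Scheffler, H.-P.: {\em Limit Distributions for Sums of Independent Random Vectors: Heavy Tails in Theory and Practice.} Wiley, New York (2001)

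\item Raghunathan, M.S.: A proof of Oseledec's multiplicative ergodic theorem. {\em Israel J. Math.} {\bf 32}, 356-362 (1979)

\end{enumerate}

\end{document}
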